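# A SHORT PROOF OF A FERMAT RULE FOR AN EXTREMAL PROBLEM UNDER LIPSCHITZ INCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of the first-order necessary condition of Amahroq, Gadhi and Riahi for maximizing a function subject to $0\in F(x)$ in reflexive Banach spaces. The map $F$ is Lipschitz with nonempty closed convex values, the constraint satisfies an error bound, and the epi-gradients of the support function of $F$ are sequentially upper semicontinuous. The proof uses neither Clarke calculus nor almost everywhere differentiability. An example shows that the Lipschitz hypothesis, which the original theorem uses without displaying it, cannot be removed.

*Key words and phrases:* Optimality conditions, Inclusion constraints, Epi-gradient, Support function, Mean value inequality.

*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 49J53, 90C48.

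## 1. INTRODUCTION

Epi-derivatives [11] allow optimality conditions for nonsmooth problems to be written much as in the smooth case. Support functions, as in Dien [5], turn a convex-valued inclusion into a family of scalar inequalities. Amahroq, Gadhi and Riahi [1] combined the two devices to study the problem

$$(P)\qquad \text{Maximize } f(x)\ \text{ subject to }\ 0\in F(x),$$

where $X$ and $Y$ are real reflexive Banach spaces, $f:X\to\mathbb R\cup\{+\infty\}$, and $F:X\rightrightarrows Y$ has nonempty closed convex values. Their main result [1, Theorem 4.3] assumes an error bound and upper semicontinuity of the epi-gradients of the support function. It states that, at a solution, the epi-derivative of $f$ is nonpositive on a linearized cone. Its proof also uses that $F$ is Lipschitz, through [1, Lemma 4.2(i)]. We list this hypothesis explicitly, because the statement is false without it (Example 4.5).

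The only earlier proof known to us is that of [1]. It estimates the Clarke subdifferential of $x\mapsto d(0,F(x))$ by Christensen's differentiability theorem and Thibault's gradient formula, both of which concern separable spaces. It then applies Lebourg's mean value theorem and a norm upper semicontinuity property [1, (4.4)] that Clarke subdifferentials need not have in infinite dimension. General subdifferential formulas for such supremum functions have appeared since [8, 9].

We need none of these results, because we never differentiate the distance function. We separate $0$ from $F(\bar x+tv)$, apply a mean value inequality to the single scalar function so obtained, and take a weak limit. The inequality is proved below by one minimization.

Section 2 fixes the notation and states two classical facts about reflexive spaces. Section 3 proves the mean value inequality. Section 4 contains the optimality condition and the examples.

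## 2. PRELIMINARIES

We write $\mathbb B_X$ for the closed unit ball of $X$, and $\rightharpoonup$ for weak convergence. In $X^*$ and $Y^*$ this is the same as weak-star convergence.

For a function $g$ finite at $x$, put

$$g'_x(v):=\liminf_{t\searrow0,\ w\to v}\frac{g(x+tw)-g(x)}{t},\tag{2.1}$$

$$\partial_e g(x):=\{x^*\in X^*:\ \langle x^*,v\rangle\le g'_x(v)\ \text{ for all } v\in X\}.$$

When $g$ is epi-differentiable at $x$, these are the epi-derivative and the epi-gradient used in [1]. Our proof only uses (2.1), so epi-differentiability need not be assumed. If $g$ is $L$-Lipschitz near $x$, one may keep $w=v$ in (2.1), and every element of $\partial_eg(x)$ has norm at most $L$.

**Definition 2.1.** The map $F$ is *Lipschitz at* $\bar x$ if, for some $\alpha>0$ and some open ball $U$ centered at $\bar x$,
$$F(x)\subset F(x')+\alpha\|x-x'\|\,\mathbb B_Y\qquad(x,x'\in U).$$

The support function of $F$ is $C_F(y^*,x):=\inf_{y\in F(x)}\langle y^*,y\rangle$. The inclusion above gives
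$$C_F(y^*,x)\ge C_F(y^*,x')-\alpha\|y^*\|\,\|x-x'\|\qquad(x,x'\in U).\tag{2.2}$$
Thus, if $C_F(y^*,\cdot)$ is finite at one point of $U$, it is finite and $\alpha\|y^*\|$-Lipschitz on $U$.

We use two classical facts about a reflexive space $X$.

**(A)** (Lindenstrauss [7, Corollary 1].) *The space $X$ has an equivalent norm which is Gâteaux differentiable away from $0$.* Squaring a multiple of this norm gives a continuous, everywhere Gâteaux differentiable function $p$ with $p(0)=0$ and $p(u)\ge\|u\|^2$.

**(B)** (Stegall [12]; see also [10, Section 5].) *If $m$ is continuous and bounded below on a closed ball of $X$, there are $u^*\in X^*$ of arbitrarily small norm such that $m+u^*$ attains its minimum on that ball.*

In finite dimension both are immediate: take a Euclidean norm and $u^*=0$.

## 3. A MEAN VALUE INEQUALITY FOR EPI-GRADIENTS

The next lemma is a Lipschitz version of the known mean value inequalities of Zagrodny [13] and of Clarke and Ledyaev [3]. Penalizing the distance to a segment is also a known idea; see for instance [6]. We give a direct proof.

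**Lemma 3.1.** *Let $a,b\in X$ and $\delta>0$, and let $g$ be Lipschitz on $T:=[a,a+b]+\delta\mathbb B_X$. If $\mu<g(a+b)-g(a)$, there exist $z\in\operatorname{int}T$ and $x^*\in\partial_eg(z)$ such that $\langle x^*,b\rangle\ge\mu$.*

*Proof.* Let $L$ be a Lipschitz constant of $g$, and let $p$ be as in (A). For $N>0$, consider
$$\Phi(s,u):=g(a+sb+u)-\mu s+Np(u),\qquad (s,u)\in[0,1]\times\delta\mathbb B_X .$$
We have $\Phi(0,0)=g(a)$, whereas
$$\Phi(1,u)\ge g(a+b)-\mu-L\|u\|+N\|u\|^2\ge g(a+b)-\mu-\frac{L^2}{4N},$$
$$\Phi(s,u)\ge\inf_Tg-|\mu|+N\delta^2\qquad\text{if }\|u\|=\delta .$$
So we can fix $N$ and $\eta>0$ such that $\Phi(s,u)\ge g(a)+\eta$ whenever $s=1$ or $\|u\|=\delta$.

The function $u\mapsto\min_s\Phi(s,u)$ is continuous and bounded below. By (B), there is $u^*$ with $\delta\|u^*\|<\eta$ such that $\Phi(s,u)+\langle u^*,u\rangle$ attains its minimum at some $(s_0,u_0)$. This minimum is at most $g(a)$, so $s_0<1$ and $\|u_0\|<\delta$. Put
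$$\theta:=Np+u^*,\qquad z:=a+s_0b+u_0,\qquad x^*:=-\nabla\theta(u_0).$$

Let $h\in X$ and let $\tau>0$ be small. Comparing $(s_0,u_0)$ with $(s_0,u_0+\tau h)$ gives
$$g(z+\tau h)-g(z)\ge\theta(u_0)-\theta(u_0+\tau h)=\tau\langle x^*,h\rangle+o(\tau).$$
Hence $x^*\in\partial_eg(z)$. Comparing it with $(s_0+\tau,u_0-\tau b)$, which leaves the argument of $g$ unchanged, gives
$$\mu\tau\le\theta(u_0-\tau b)-\theta(u_0)=\tau\langle x^*,b\rangle+o(\tau).$$
Hence $\langle x^*,b\rangle\ge\mu$. □

## 4. OPTIMALITY CONDITIONS

Let $S:=\{x:0\in F(x)\}$, and fix $\bar x\in S$ with $f(\bar x)$ finite. Following [1], set
$$Y_F^*:=\{y^*:C_F(y^*,\bar x)>-\infty\},\qquad I(\bar x):=\{y^*:C_F(y^*,\bar x)=0\},$$
$$D_F(\bar x):=\{v\in X:\ \langle x^*,v\rangle\le0\ \text{ for all } y^*\in I(\bar x)\text{ and } x^*\in\partial_eC_F(y^*,\cdot)(\bar x)\}.$$
The hypotheses are the following.

- **(L)** $F$ is Lipschitz at $\bar x$.
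- **(R)** $\bar x$ is *regular*: for some $\lambda>0$, one has $d(0,F(x))\ge\lambda\,d(x,S)$ for all $x$ near $\bar x$.
- **(U)** Suppose that $x_n\to\bar x$, $y_n^*\in Y_F^*$ and $x_n^*\in\partial_eC_F(y_n^*,\cdot)(x_n)$. If $y_n^*\rightharpoonup y^*\in I(\bar x)$ and $x_n^*\rightharpoonup x^*$, then $x^*\in\partial_eC_F(y^*,\cdot)(\bar x)$.

Condition (U) is the upper semicontinuity defined in [1, Lemma 4.2(ii)], required here only at the points of $I(\bar x)\times\{\bar x\}$.

**Theorem 4.1.** *Assume* (L), (R) *and* (U). *If $\bar x$ is a local solution of $(P)$, then*
$$f'_{\bar x}(v)\le0\qquad\text{for all } v\in D_F(\bar x).$$

The theorem follows from the next lemma. Its proof selects the active index at the perturbed point rather than at $\bar x$, a device that comes from the work of Danskin [4] and Clarke [2] on max functions.

**Lemma 4.2.** *Assume* (L) *and* (U). *If $v\in D_F(\bar x)$, then $d(0,F(\bar x+tv))=o(t)$ as $t\searrow0$.*

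*Proof.* Otherwise there are $\varepsilon>0$ and $t_n\searrow0$ with $d(0,F(\bar x+t_nv))>\varepsilon t_n$. We may assume that $[\bar x,\bar x+t_nv]+t_n\mathbb B_X\subset U$ for all $n$.

Separate the convex set $F(\bar x+t_nv)$ from the open ball with center $0$ and radius $d(0,F(\bar x+t_nv))$. This gives a unit vector $y_n^*$ such that $g_n:=C_F(y_n^*,\cdot)$ satisfies
$$g_n(\bar x+t_nv)>\varepsilon t_n .$$
By (2.2), $g_n$ is finite and $\alpha$-Lipschitz on $U$, so $y_n^*\in Y_F^*$. Since $0\in F(\bar x)$, we get
$$-\alpha t_n\|v\|\le g_n(\bar x)\le0.\tag{4.1}$$
Apply Lemma 3.1 to $g_n$ with $a=\bar x$, $b=t_nv$, $\delta=t_n$ and $\mu=\varepsilon t_n$. It yields $z_n\to\bar x$ and $x_n^*\in\partial_eg_n(z_n)$ with
$$\langle x_n^*,v\rangle\ge\varepsilon,\qquad\|x_n^*\|\le\alpha .$$

By reflexivity, $x_n^*\rightharpoonup x^*$ and $y_n^*\rightharpoonup y^*$ along a subsequence. For every $y\in F(\bar x)$, (4.1) gives
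$$\langle y^*,y\rangle=\lim\langle y_n^*,y\rangle\ge\lim g_n(\bar x)=0 .$$
As $0\in F(\bar x)$, this means that $y^*\in I(\bar x)$. By (U), $x^*\in\partial_eC_F(y^*,\cdot)(\bar x)$. But $\langle x^*,v\rangle\ge\varepsilon$, which contradicts $v\in D_F(\bar x)$. □

*Proof of Theorem 4.1.* Let $v\in D_F(\bar x)$. Lemma 4.2 and (R) give $d(\bar x+tv,S)=o(t)$. So there are $v_t\to v$, as $t\searrow0$, with $\bar x+tv_t\in S$. For small $t$ we have $f(\bar x+tv_t)\le f(\bar x)$, and (2.1) gives $f'_{\bar x}(v)\le0$. □

The proof is now complete. What follows concerns its consequences and its hypotheses.

**Remark 4.3.** We also recover the equality of cones in [1, Lemma 4.4]. The contingent cone $K(S,\bar x)$ consists of the $v$ such that $\bar x+t_nv_n\in S$ for some $t_n\searrow0$ and $v_n\to v$. For such $v$ and for $y^*\in I(\bar x)$, we have $C_F(y^*,\bar x+t_nv_n)\le0=C_F(y^*,\bar x)$. Hence
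$$K(S,\bar x)\subset\{v:\ C_F(y^*,\cdot)'_{\bar x}(v)\le0\text{ for all }y^*\in I(\bar x)\}\subset D_F(\bar x).$$
Under (L), (R) and (U), the preceding proof shows that $D_F(\bar x)\subset K(S,\bar x)$, so the three cones coincide.

**Remark 4.4.** Any proof must use some geometric property of $X$, such as (A), because the theorem fails in $X=\ell^1(\Gamma)$ with $\Gamma$ uncountable. To see this, fix $\gamma\in\Gamma$ and put
$$f(x):=2x_\gamma-\|x\|,\qquad F(x):=[f(x),+\infty[,\qquad\bar x:=0 .$$
Then $0$ solves $(P)$ and (L) holds. So does (R), since $f(x-se_\gamma)\le f(x)-s$ for $s\ge0$.

Each $x$ has a zero coordinate $\beta\ne\gamma$, and $f'_x(\pm e_\beta)=-1$. Thus $\partial_eC_F(y^*,\cdot)(x)$ is empty for $y^*>0$ and equals $\{0\}$ for $y^*=0$. It follows that (U) holds and $D_F(0)=X$. Nevertheless $f'_0(e_\gamma)=1$.

Finally, we show that (L) cannot be dropped, even if every $C_F(y^*,\cdot)$ is finite and epi-differentiable everywhere and the sequential upper semicontinuity holds at every point.

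**Example 4.5.** Let $X=\ell^2$, let $Y=\mathbb R^2$ with the Euclidean norm, and let $\bar x=0$. Let $q$ be the distance to the cube $Q:=\{x:|x_j|\le1/j\text{ for all }j\}$. Outside $Q$, the function $q$ is $C^1$, and $\nabla q(x)$ is a unit vector whose coordinates of index $j\le1/\|x\|$ vanish.

Choose a $C^1$ function $\sigma:\mathbb R\to[0,2\pi]$ equal to $0$ on $]-\infty,1]$ and to $2\pi$ on $[2,+\infty[$. Define $F(0):=\mathbb B_Y$ and, for $x\ne0$,
$$\rho(x):=\sigma\big(q(x)/\|x\|^2\big),\qquad F(x):=\{(\cos\rho(x),\sin\rho(x))\}.$$
Then $S=\{0\}$, and (R) holds because $d(0,F(x))=1$ for $x\ne0$. Moreover $I(0)=\{0\}$, so $D_F(0)=X$. The conclusion of Theorem 4.1 therefore fails for $f(x)=x_1$. It remains to check the announced properties of $C_F$.

**i)** *Points $x\neq0$.* Here $C_F$ is $C^1$ in $(y^*,x)$, which gives both properties. By the chain rule, its gradient in $x$ is either zero or a scalar multiple of
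$$\nabla q(x)-2q(x)\,x/\|x\|^2,\qquad\text{with }\ \|x\|^2<q(x)<2\|x\|^2.\tag{4.2}$$

**ii)** *Epi-differentiability at $0$.* The difference quotients of $C_F(y^*,\cdot)$ at $0$ are nonnegative, since $F(x)\subset F(0)$. Given $v$ and $\delta>0$, take a finitely supported $w\ne0$ with $\|w-v\|<\delta$. For all small $t>0$ we have $tw\in Q$, so $\rho(tw)=0$. For such $t$, choose $j\ge2/(t\delta)$ outside the support of $w$. Then
$$q(tw+t\delta e_j)\ge t\delta/2\ge2t^2(\|w\|^2+\delta^2)$$
provided $t$ is small, so $\rho(tw+t\delta e_j)=2\pi$.

The segment joining these two points avoids $0$, so $F$ takes every unit vector as a value on it. Hence the difference quotient at step $t$ vanishes at some point within $2\delta$ of $v$. As $\delta$ is arbitrary, the quotients epi-converge to $0$. In particular, $\partial_eC_F(y^*,\cdot)(0)=\{0\}$ for every $y^*$.

**iii)** *Upper semicontinuity at $0$.* As $x\to0$, the vector in (4.2) tends weakly to $0$ and its norm tends to $1$. So every bounded sequence of epi-gradients taken at points $x_n\to0$ tends weakly to $0$, which belongs to $\partial_eC_F(y^*,\cdot)(0)$.

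## REFERENCES

[1] T. AMAHROQ, N. GADHI AND H. RIAHI, Epi-differentiability and optimality conditions for an extremal problem under inclusion constraints, *J. Inequal. Pure Appl. Math.*, **4**(2) (2003), Article 41.

[2] F.H. CLARKE, Generalized gradients and applications, *Trans. Amer. Math. Soc.*, **205** (1975), 247–262.

[3] F.H. CLARKE AND YU.S. LEDYAEV, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.*, **344** (1994), 307–324.

[4] J.M. DANSKIN, The theory of max-min, with applications, *SIAM J. Appl. Math.*, **14** (1966), 641–664.

[5] P.H. DIEN, Locally Lipschitz set-valued maps and generalized extremal problems with inclusion constraints, *Acta Math. Vietnam.*, **8** (1983), 109–122.

[6] M. LASSONDE, Subderivative-subdifferential duality formula, arXiv:1611.04045.

[7] J. LINDENSTRAUSS, On nonseparable reflexive Banach spaces, *Bull. Amer. Math. Soc.*, **72** (1966), 967–970.

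[8] B.S. MORDUKHOVICH AND T.T.A. NGHIA, Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data, *SIAM J. Optim.*, **23** (2013), 406–431.

[9] P. PÉREZ-AROS, Subdifferential formulae for the supremum of an arbitrary family of functions, arXiv:1801.00724.

[10] R.R. PHELPS, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer (1993).

[11] R.T. ROCKAFELLAR, First- and second-order epi-differentiability in nonlinear programming, *Trans. Amer. Math. Soc.*, **307** (1988), 75–108.

[12] C. STEGALL, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.*, **236** (1978), 171–176.

[13] D. ZAGRODNY, Approximate mean value theorem for upper subderivatives, *Nonlinear Anal.*, **12** (1988), 1413–1428.
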